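\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Sharp error and linear time correction of the trace approximation
for logistic regression with crossed random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bone}{\mathbf{1}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\ssa}{\sigma^2_A}
\newcommand{\ssb}{\sigma^2_B}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ct}{\mathcal{T}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}
\maketitle

\begin{abstract}
Schall's algorithm for logistic regression with crossed random effects
needs two partial traces of the inverse of a large matrix.
\cite{gho2} keep only the diagonal of that matrix. For $R$ rows they
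prove that the error is $o(R)$, using the true weights and a restricted
range of random designs. We find the leading term of this error.
In their range the two traces together miss exactly one degree of
freedom in the limit. In sparser designs, with $C$ columns and $N$
observations, the error has exact order $R^2C/N^2$.
We then give a deterministic $O(N)$ correction whose error is $o(1)$.
The expansion and the correction hold for arbitrarily unequal row and
column sizes, provided that the smallest grows like a power of $N$.
They also hold for the fitted weights, uniformly over bounded
parameter sets. Finally, for a completely arbitrary design, we give a
necessary and sufficient condition for the error to be $o(R)$.
\end{abstract}

\section{Introduction}

Many large data sets are indexed by two factors at once, such as
customers and products, or pupils and test items. Each factor has a
great many levels, only a few of the possible pairs are seen, and the
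response is often binary. With $R$ rows and $C$ columns the usual model is
\begin{equation}\label{eq:model}
\Pr(Y_{ij}=1\mid a,b)=\pi(x_{ij}^\tran\beta+a_i+b_j),
\qquad \pi(t)=\frac{e^t}{1+e^t},
\end{equation}
for independent random effects $a_i\sim\mathcal N(0,\ssa)$ and
$b_j\sim\mathcal N(0,\ssb)$, with conditionally independent responses.

The penalized quasi-likelihood algorithm of \cite{schall}, see also
\cite{breslow}, has two expensive steps. One is a linear solve with an
$(R+C)\times(R+C)$ matrix $T$. The other is to sum the diagonal of
$T^{-1}$ over the rows and over the columns. \cite{gho2} do the first
by backfitting, building on \cite{gho1}. For the second they replace
$T$ by its diagonal, which costs $O(N)$ for $N$ observations.

Their main theorem (Theorem 2 in the arXiv version) says that the error
$\err_A$ in the row sum is $o(R)$ in probability. It concerns designs
with about $S$ observations, $R=S^\rho$, $C=S^\kappa$, and sampling
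probabilities that are equal up to a constant factor. The proof uses
$\max(2\rho+\kappa,\rho+2\kappa)<2$. It treats the true weights, and the
fitted weights that the algorithm uses are discussed informally.

We improve that theorem in four ways.
\begin{enumerate}
\item We identify the error. Theorem~\ref{thm:main} gives
$\err_A=(1+o(1))(P_A+Q_A)$ for two explicit quantities, with very unequal
row and column sizes allowed. In the model above it yields
\[
\err_A\asymp\min(1,S^{\rho-\kappa})+S^{2\rho+\kappa-2}
\quad\text{for all }\rho,\kappa<1.
\]
Thus the error that was known to be $o(R)$ is bounded, and
$2\rho+\kappa=2$ is the exact boundary for boundedness.
\item We remove the error. Theorem~\ref{thm:corrected} gives a
deterministic $O(N)$ formula for the trace whose absolute error tends
to zero. In the model above that error is at most $S^{\rho-1+o(1)}$.
\item We cover the fitted weights. Both results hold simultaneously for
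a large class of weights, and Theorem~\ref{thm:fitted} shows that the
fitted weights belong to it.
\item We characterize the $o(R)$ property without any sampling model.
By Theorem~\ref{thm:any}, for bounded weights and variances, it holds if
and only if $Q_A=o(R)$.
\end{enumerate}

The paper is arranged as follows. Section~\ref{sec:notation} sets up the
notation and the random designs. Section~\ref{sec:trace} studies the
diagonal approximation, and Section~\ref{sec:corrected} presents the
correction. Section~\ref{sec:compare} compares the two in the model of
\cite{gho2}. Section~\ref{sec:discussion} describes what remains open.
The longer proofs are in Appendix~\ref{sec:proofs}.

We end this section with other approaches to the same matrix.
After a change of signs, $T$ is a graph Laplacian plus a positive
diagonal. For the unpenalized Laplacian, \cite{jochmans} bound the
diagonal of a pseudoinverse using a spectral gap and the same two-step
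quantity that makes up our $Q_A$. Theorem~\ref{thm:any} needs no gap.
\cite{boumal} expand the expected trace of the pseudoinverse to second
order for unweighted Erd\H{o}s--R\'enyi graphs. \cite{herobin}
approximate the penalized inverse in operator norm when the penalties
grow logarithmically. \cite{pandolfi} study the spectrum of such matrices
for conjugate gradients, and \cite{kundig} estimate the traces by Krylov
methods with random probes. We know of no earlier deterministic $O(N)$
formula with vanishing absolute error for these traces.
The recursion in our formula is Gaussian belief propagation. Its
description by trees and walks is due to \cite{weiss} and
\cite{malioutov}. Our contribution there is to show that what it misses
is asymptotically one explicit term.

\section{Notation and sampling models}\label{sec:notation}

Rows are written $i$ or $s$, columns are written $j$, and $u,v,w$ denote
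levels of either kind. Let $Z_{ij}=1$ if cell $(i,j)$ is observed and
$Z_{ij}=0$ otherwise. The observed cells are the edges of a bipartite
graph on the $R+C$ levels. We write $v\sim w$ for adjacent levels and
$N_v$ for the number of observations at $v$.

An observed cell has a weight $W_{ij}=W_{ji}>0$, and all other pairs
have weight $0$. In Schall's algorithm
$W_{ij}=\mu_{ij}(1-\mu_{ij})/\phi$ for a probability $\mu_{ij}$ and a
dispersion $\phi$. From here on $\ssa$ and $\ssb$ are working values,
which need not be the true ones. Put $\lambda_i=1/\ssa$,
$\lambda_j=1/\ssb$, and
\[
\Lambda=\sum_v\lambda_v=\frac R{\ssa}+\frac C{\ssb},\qquad
D_v=\lambda_v+\sum_wW_{vw}.
\]
Schall's matrix is $T=D+\ca$, where $D=\diag(D_v)$ and $\ca=(W_{vw})$ is
the weighted adjacency matrix. Let $\ca_0$ be the unweighted one.

For random designs we give each level a nonrandom target size $d_v$, with
$\sum_id_i=\sum_jd_j=S$. The $Z_{ij}$ are independent Bernoulli variables,
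independent of the effects and responses, whose means satisfy
\begin{equation}\label{eq:design}
\frac{d_id_j}S\le p_{ij}\le\Upsilon\frac{d_id_j}S,
\qquad\text{with}\quad d\equiv\min_vd_v\ge S^\delta.
\end{equation}
Here $\Upsilon\ge1$ and $\delta>0$ are fixed and $S\to\infty$. This is a
bipartite form of the expected degree model of \cite{chunglu}, and the
$d_v$ may have heavy tails. Since $p_{ij}\le1$, we have $d_v\le S/d$ and
$d\le R,C\le S/d$. The model of \cite{gho2} is the special case
\begin{equation}\label{eq:gho}
R=S^\rho,\quad C=S^\kappa,\quad d_i=S/R,\quad d_j=S/C,
\end{equation}
with $\rho,\kappa\in(0,1)$ and $\delta=1-\max(\rho,\kappa)$. Like them, we
ignore rounding of $R$ and $C$.

Fix a nonrandom sequence $L=L(S)\ge1$ with $L=S^{o(1)}$. A choice of
weights and variances is \emph{regular} if $\ssa$, $\ssb$ and the weights
of all observed cells lie in $[1/L,L]$. We write $X\lesssim Y$ when, for
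every $\epsilon>0$,
\[
\lim_{S\to\infty}\Pr\bigl(X\le S^\epsilon Y
\text{ for all regular choices}\bigr)=1.
\]
Because all regular choices are covered at once, the weights may depend
on the data in any way.

\section{Trace approximation}\label{sec:trace}

\subsection{Schall's traces}

Schall's update for the row variance is
$\Vert\hat a\Vert^2/(R-\nu_A)$, where $\nu_A=t_A/\ssa$ counts degrees of
freedom and $t_A=\sum_i(T^{-1})_{ii}$. The diagonal approximation and its
error are
\[
t_A^{(0)}=\sum_i\frac1{D_i}\quad\text{and}\quad \err_A=t_A-t_A^{(0)}.
\]
We state results for rows. Those for columns, with subscript $B$, follow
by symmetry. The error will be described by
\begin{equation}\label{eq:pq}
P_A=\frac{R}{R/\ssa+C/\ssb}\quad\text{and}\quad
Q_A=\sum_iq_i,\quad\text{for }q_i=\sum_j\frac{W_{ij}^2}{D_i^2D_j}.
\end{equation}
Both cost $O(N)$ to compute, and $P_A\le\ssa$. The term $P_A$ arises
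because adding a constant to every $a_i$ and subtracting it from every
$b_j$ leaves~\eqref{eq:model} unchanged. The term $Q_A$ comes from moving
from a row to a column and straight back.

Changing the sign of the column coordinates shows that $T^{-1}$ has the
same diagonal as $G=(D-\ca)^{-1}$. The nonnegative matrix $M=D^{-1}\ca$
has row sums $1-\lambda_v/D_v<1$, and $(D-\ca)\bone=\lambda$. Therefore
\begin{equation}\label{eq:G}
G=\sum_{\ell\ge0}M^\ell D^{-1}\ge0\ \text{ entrywise,}
\quad\text{and}\quad G\lambda=\bone.
\end{equation}
These facts are familiar from the theory of forest matrices
\citep{chebotarev}. They already give sharp bounds on every design.

\begin{theorem}\label{thm:any}
For any design, any positive $\ssa$ and $\ssb$, and any weights
$W_{ij}\le\bar\omega$,
\[
Q_A\le\err_A\le\tfrac12\sigma_A\sigma_B\sqrt{\bar\omega RQ_A}.
\]
Hence, along any sequence of problems with $\bar\omega\ssa\ssb$ bounded,
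$\err_A=o(R)$ if and only if $Q_A=o(R)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:any}.
\end{proof}

We have $Q_A\le\bar\omega R/(\min_iD_i\min_jD_j)$. So for fixed variances
it is enough that the weight totals of just one factor tend to infinity.

\subsection{Random designs}

Give the walk $v_0\sim v_1\sim\dots\sim v_{2k}$ the weight
$\prod_{\ell=1}^{2k}W_{v_{\ell-1}v_\ell}/\prod_{\ell=0}^{2k}D_{v_\ell}$.
Then $s_k=\sum_i(M^{2k}D^{-1})_{ii}$ is the total weight of the closed
walks of length $2k$ that start at a row. There are no closed walks of odd
length, so
\begin{equation}\label{eq:series}
t_A=\sum_{k\ge0}s_k,\qquad s_0=t_A^{(0)},\qquad s_1=Q_A.
\end{equation}
This is the series used by \cite{gho2}. We split it into walks on trees,
short walks that contain a cycle, and a tail.

Let $s_k^\circ$ be the part of $s_k$ from walks whose set of edges
contains a cycle. Let $\ct_i^{(m)}$ be the tree whose nodes are the walks
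of length at most $m$ from $i$ that never immediately reverse a step. The
root is the walk of length $0$, and the children of a node extend it by
one step. Each node takes the value $D_v$ of its last level $v$, and each
edge takes the weight of the corresponding cell. Let $s_k^{(m)}$ be the
total weight of closed walks of length $2k$ from the root of
$\ct_i^{(m)}$, summed over $i$.

\begin{lemma}\label{lem:tree}
Let $\theta=\max_{v,w}W_{vw}/D_v$. On any design,
$s_k^{(m)}\le(4\theta)^{k-1}Q_A$ for $k\ge1$ and $m\ge0$, and
$0\le s_k-s_k^{(m)}\le s_k^\circ$ for $0\le k\le m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:tree}.
\end{proof}

Next we record some standard properties of the random graph; compare
\cite{chungrad}.

\begin{lemma}\label{lem:graph}
Under~\eqref{eq:design}, the following hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] $d_v/2\le N_v\le2\Upsilon d_v$ for all $v$.
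\item[(b)] The matrix $\diag(d_v)^{-1/2}(\ca_0-\e\ca_0)\diag(d_v)^{-1/2}$
has spectral norm at most $S^{-\delta/3}$.
\item[(c)] $\sum_{ij}Z_{ij}(x_i-x_j)^2\ge\frac12\sum_vd_vx_v^2$ whenever
$\sum_vd_vx_v=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:graph}.
\end{proof}

Given (a), every regular choice satisfies
\begin{equation}\label{eq:basic}
\frac{d_v}{2L}\le D_v\le3\Upsilon Ld_v,\qquad
\theta\le\frac{2L^2}d,\qquad
\frac RS=\frac{P_A\Lambda}S\le\frac{2LP_A}d.
\end{equation}
The next two lemmas show that short cycles contribute little and that
the tail of the series contributes $P_A$.

\begin{lemma}\label{lem:cycle}
Under~\eqref{eq:design}, $s_k^\circ\lesssim R/S\lesssim P_A/d$ for each
fixed $k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:cycle}.
\end{proof}

\begin{lemma}\label{lem:tail}
Under~\eqref{eq:design}, for each fixed $r\ge1$,
\[
\Bigl|\sum_{k\ge r}s_k-P_A\Bigr|\lesssim\frac{P_A}d+\frac{Q_A}{d^{r-1}}.
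\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:tail}.
\end{proof}

\begin{theorem}\label{thm:main}
Let the design follow~\eqref{eq:design} and let $\epsilon>0$. With
probability tending to $1$, every regular choice of weights and variances
satisfies
\[
\Bigl|\frac{\err_A}{P_A+Q_A}-1\Bigr|\le\frac{S^\epsilon}d.
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:series}, $\err_A=Q_A+\sum_{k\ge2}s_k$. Apply
Lemma~\ref{lem:tail} with $r=2$.
\end{proof}

It follows that neither constant in Theorem~\ref{thm:any} can be
improved. The lower bound is attained asymptotically when $Q_A\gg P_A$,
which happens in Section~\ref{sec:compare}. For the upper bound, take a
complete $R\times R$ table with all weights $\bar\omega$ and
$\ssa=\ssb$. Then $RQ_A\to1/\bar\omega$, and both $\err_A$ and the upper
bound tend to $\ssa/2$.

\subsection{Error with fitted weights}\label{sec:fitted}

Now let the responses follow~\eqref{eq:model} with fixed true variances,
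nonrandom covariates, and a true coefficient $\beta_*$. Fix $K\ge1$ with
$\max_{ij}|x_{ij}^\tran\beta_*|\le K$. Let $\Theta$ be the set of
$(\beta,\ssa,\ssb,\phi)$ such that $\max_{ij}|x_{ij}^\tran\beta|\le K$ and
$\ssa,\ssb,\phi\in[1/K,K]$. For each point of $\Theta$, let
$(\hat a,\hat b)$ minimize
\begin{equation}\label{eq:pql}
\sum_{ij}Z_{ij}\bigl(\log(1+e^{\eta_{ij}})-Y_{ij}\eta_{ij}\bigr)
+\frac{\phi\Vert\tilde a\Vert^2}{2\ssa}
+\frac{\phi\Vert\tilde b\Vert^2}{2\ssb}
\end{equation}
over $(\tilde a,\tilde b)$, where
$\eta_{ij}=x_{ij}^\tran\beta+\tilde a_i+\tilde b_j$. The fitted weights are
$\widehat W_{ij}=\hat\mu_{ij}(1-\hat\mu_{ij})/\phi$ with
$\hat\mu_{ij}=\pi(x_{ij}^\tran\beta+\hat a_i+\hat b_j)$. These are the
weights at any fixed point of Schall's algorithm that lies in $\Theta$,
whichever formula is used for the traces.

\begin{theorem}\label{thm:fitted}
Let the design follow~\eqref{eq:design}. There is a constant $c$,
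depending only on $K$, $\Upsilon$, $\delta$ and the true variances, such
that with probability tending to $1$,
\[
|\hat a_i|\le|a_i|+c\quad\text{and}\quad|\hat b_j|\le|b_j|+c
\]
for all $i$, all $j$ and all points of $\Theta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:fitted}.
\end{proof}

The inequality $\pi(t)(1-\pi(t))\ge e^{-|t|}/4$ now gives, with a new
constant,
\begin{equation}\label{eq:wbound}
c^{-1}e^{-|a_i|-|b_j|}\le\widehat W_{ij}\le c.
\end{equation}
The true weights obey the same bounds. The largest random effect has
size $O(\sqrt{\log S})$ with probability tending to $1$, so both sets of
weights are regular for $L=\exp((\log S)^{2/3})$.

Entrywise bounds for related paired comparison models go back to
\cite{simons}; see \cite{fan} for a version with covariates. Those are
consistency results. Theorem~\ref{thm:fitted} claims only a bound, but
the bound holds for every working $\beta$ in $\Theta$, with no rank
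condition on the covariates.

\section{Corrected traces}\label{sec:corrected}

Theorem~\ref{thm:main} suggests adding $P_A+Q_A$ to $t_A^{(0)}$. In very
sparse designs that is not enough for a vanishing error, because longer
walks on trees still matter. A few sweeps of belief propagation collect
them. For adjacent levels set $g^{(0)}_{v\to w}=1/D_v$, and for $m\ge1$ set
\begin{align*}
g^{(m)}_{v\to w}&=\Bigl(D_v-\sum_{u\sim v,\,u\ne w}
W_{uv}^2\,g^{(m-1)}_{u\to v}\Bigr)^{-1},\\
t_A^{(m)}&=\sum_i\Bigl(D_i-\sum_{j\sim i}
W_{ij}^2\,g^{(m-1)}_{j\to i}\Bigr)^{-1}.
\end{align*}
One sweep costs $O(N)$, since we can form the full sum at $v$ once and
then subtract one term for each $w$. Our corrected trace is
$t_A^{(m)}+P_A$.

\begin{theorem}\label{thm:corrected}
Let the design follow~\eqref{eq:design}, and fix $m\ge0$ and $\epsilon>0$.
With probability tending to $1$, every regular choice of weights and
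variances satisfies
\[
\bigl|t_A-t_A^{(m)}-P_A\bigr|\le
S^\epsilon\Bigl(\frac{P_A}d+\frac{Q_A}{d^m}\Bigr).
\]
If $m\ge1/\delta-2$, then the right side can be replaced by
$S^\epsilon P_A/d$. The error in $\nu_A$ is then at most
$S^{\epsilon-\delta}$.
\end{theorem}
\begin{proof}
On $\ct_i^{(m)}$ form the matrix with diagonal entries $D_v$ and entries
$-W_{vw}$ on the edges. It is strictly diagonally dominant. Eliminating
nodes from the leaves to the root is exactly the recursion above. So all
denominators are positive, and the $i$'th term of $t_A^{(m)}$ is the root
entry of the inverse. Expanding that inverse as in~\eqref{eq:G} gives
$t_A^{(m)}=\sum_{k\ge0}s_k^{(m)}$, the walk sum of \cite{malioutov}. Hence
\[
t_A-t_A^{(m)}-P_A=\sum_{k\le m}\bigl(s_k-s_k^{(m)}\bigr)
-\sum_{k>m}s_k^{(m)}+\Bigl(\sum_{k>m}s_k-P_A\Bigr).
\]
The first sum is nonnegative and $\lesssim P_A/d$ by
Lemmas~\ref{lem:tree} and~\ref{lem:cycle}. The second is at most
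$(4\theta)^mQ_A/(1-4\theta)\lesssim Q_A/d^m$ by Lemma~\ref{lem:tree}
and~\eqref{eq:basic}. Lemma~\ref{lem:tail} with $r=m+1$ bounds the third.

For the last claim, $q_i\le\theta/D_i$ gives $Q_A\lesssim R/d^2$. If
$(m+2)\delta\ge1$, then $Q_A/d^m\lesssim R/S\lesssim P_A/d$. Finally,
$P_A\le\ssa$.
\end{proof}

\section{Accuracy comparisons}\label{sec:compare}

We return to the model of \cite{gho2}. Suppose that the variance update
uses a value $t$ in place of $t_A$. The exact update is then
$1+\Delta(t)$ times the approximate one, where
\[
\Delta(t)=\frac{t_A-t}{R\ssa-t_A}.
\]
A natural benchmark for $\Delta$ is $R^{-1/2}$, the order of the sampling
error in a variance estimated from $R$ directly observed effects.

\begin{corollary}\label{cor:gho}
Let the design follow~\eqref{eq:design} and~\eqref{eq:gho}, and let the
responses be as in Section~\ref{sec:fitted}. Use either the true weights
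and variances, or the fitted weights at any point of $\Theta$. The
following hold in probability, uniformly over $\Theta$.
\begin{enumerate}
\item[(a)] The ratio of $\err_A$ to
$\min(1,S^{\rho-\kappa})+S^{2\rho+\kappa-2}$ lies between two positive
constants.
\item[(b)] If $2\rho+\kappa<2$, then $\err_A-P_A\to0$. If also
$\rho+2\kappa<2$, then
\[
\frac{\err_A}{\ssa}+\frac{\err_B}{\ssb}\to1.
\]
\item[(c)] $\Delta(t_A^{(0)})=o(R^{-1/2})$ if and only if
$3\rho+2\kappa<4$.
\item[(d)] For fixed $m\ge\max(0,1/\delta-2)$ and any $\epsilon>0$,
\[
|t_A-t_A^{(m)}-P_A|\le S^{\rho-1+\epsilon}\quad\text{and}\quad
|\Delta(t_A^{(m)}+P_A)|\le S^{-1+\epsilon}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:gho}.
\end{proof}

The Stitch Fix data in \cite{gho2} have $R=744{,}482$, $C=3{,}547$ and
$N=5\times10^6$. Taking $S=N$ gives $\rho\approx0.88$ and
$\kappa\approx0.53$. Then $2\rho+\kappa\approx2.28$, which is outside the
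range of their proof, while $3\rho+2\kappa\approx3.69$ is inside the range
of part (c). With about seven observations per row these asymptotics are
only a guide. The bounds of Theorem~\ref{thm:any} apply to such data
without any approximation.

\section{Discussion}\label{sec:discussion}

The diagonal approximation is far more accurate than the bound $o(R)$
indicates. In the model of \cite{gho2} its effect on the variance update
stays below the order of the sampling error until $3\rho+2\kappa=4$.
From there on the corrected trace is preferable, and it still costs
$O(N)$.

Our results have limits. Apart from Theorem~\ref{thm:any}, they need the
smallest target size to grow like a power of $S$, and the number of sweeps
grows like $1/\delta$. Theorem~\ref{thm:fitted} covers bounded parameter
sets, and we have not shown that the unconstrained iteration stays in
one. We compare exact and approximate updates from the same inputs, and
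we do not bound the distance between the limits of two iterations.
Lastly, an exact trace does not remove the bias of penalized
quasi-likelihood itself.

\appendix
\section{Some proofs}\label{sec:proofs}

We use Bernstein's inequality in the form of \citet[Theorem 1.4]{tropp}.
Let $X_k$ be independent symmetric $n\times n$ matrices with mean zero,
$\Vert X_k\Vert\le b$ and $\Vert\sum_k\e X_k^2\Vert\le V$. Then
\begin{equation}\label{eq:bern}
\Pr\Bigl(\Bigl\Vert\sum_kX_k\Bigr\Vert\ge t\Bigr)\le
2n\exp\Bigl(-\frac{t^2}{2V+2bt/3}\Bigr).
\end{equation}
The case $n=1$ is the scalar inequality. The vector $e_v$ is the
indicator of level $v$.

\subsection{Proof of Theorem~\ref{thm:any}}\label{pf:any}

Fix a row $i$ and put $h_i=G_{ii}-1/D_i$. The $(i,i)$ and $(i,j)$ entries
of $G(D-\ca)=I$ give
\[
h_i=\frac1{D_i}\sum_jW_{ij}G_{ij}\quad\text{and}\quad
D_jG_{ij}=\sum_sG_{is}W_{sj}.
\]
By~\eqref{eq:G}, $G$ is nonnegative and $G_{ii}\ge1/D_i$. Keeping only
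$s=i$ in the second identity gives $G_{ij}\ge W_{ij}/(D_iD_j)$, and hence
$h_i\ge q_i$.

Since $G\lambda=\bone$, there is a $t\in[0,1]$ with
$\sum_sG_{is}=t\ssa$ and $\sum_jG_{ij}=(1-t)\ssb$. The second identity
then gives $D_jG_{ij}\le\bar\omega t\ssa$. By the Cauchy--Schwarz
inequality,
\[
h_i^2\le q_i\sum_jD_jG_{ij}^2
\le q_i\,\bar\omega\ssa\ssb\,t(1-t)\le\tfrac14\bar\omega\ssa\ssb\,q_i.
\]
Now sum $h_i$ over $i$ and use $\sum_i\sqrt{q_i}\le\sqrt{RQ_A}$.

\subsection{Proof of Lemma~\ref{lem:tree}}\label{pf:tree}

On $\ct_i^{(m)}$, let $F$ have the entry $W_{vw}/\sqrt{D_vD_w}$ in each
(parent, child) position and zeros elsewhere. Its rows have disjoint
supports, so
\[
\Vert F\Vert^2\le\max_v\sum_w\frac{W_{vw}}{D_v}\,\frac{W_{vw}}{D_w}
\le\theta.
\]
Let $e$ be the indicator of the root. Then $Fe=0$ and
$\Vert F^\tran e\Vert^2\le D_iq_i$. The closed walks of length $2k$ from
the root have total weight
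\[
D_i^{-1}\Vert(F+F^\tran)^ke\Vert^2
\le(4\theta)^{k-1}D_i^{-1}\Vert F^\tran e\Vert^2\le(4\theta)^{k-1}q_i.
\]
Summing over $i$ proves the first claim.

Map each node to its last level. Distinct neighbors of a node go to
distinct levels. So closed walks from the root map injectively to closed
walks from $i$, with the same weights, and $s_k^{(m)}\le s_k$.
Conversely, take a closed walk of length $2k\le2m$ from $i$ whose edges
form a tree. Replace each of its levels by the path to that level from
$i$ within this tree, which has length at most $k$. The result is a
preimage in $\ct_i^{(m)}$. Only walks containing a cycle can therefore be
missed.

\subsection{Proof of Lemma~\ref{lem:graph}}\label{pf:graph}

Apply~\eqref{eq:bern} to
$X_{ij}=(Z_{ij}-p_{ij})(e_ie_j^\tran+e_je_i^\tran)/\sqrt{d_id_j}$. We may
take $b=1/d$. The matrix $\sum_{ij}\e X_{ij}^2$ is diagonal, with entries
at most $\Upsilon\max(R,C)/S\le\Upsilon/d$. The choice $t=S^{-\delta/3}$
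has $t^2d\ge S^{\delta/3}$, and (b) follows. The scalar inequality with
the same $b$, $V$ and $t$, and a union bound, give
$|N_v-\e N_v|\le td_v$ for all $v$. Since $d_v\le\e N_v\le\Upsilon d_v$,
this proves (a).

If $\sum_vd_vx_v=0$, then $\sum_jd_jx_j=-\sum_id_ix_i$, and so
\[
\sum_{ij}p_{ij}(x_i-x_j)^2\ge\sum_{ij}\frac{d_id_j}S(x_i-x_j)^2
=\sum_vd_vx_v^2+\frac2S\Bigl(\sum_id_ix_i\Bigr)^2.
\]
Replacing $p_{ij}$ by $Z_{ij}$ changes the left side by
$\sum_v(N_v-\e N_v)x_v^2-x^\tran(\ca_0-\e\ca_0)x$. That is at most
$2t\sum_vd_vx_v^2$ in absolute value, which proves (c).

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{pf:cycle}

By~\eqref{eq:basic}, every regular choice has
$s_k^\circ\le(2L^2)^{2k+1}X$, where
\[
X=\sum\frac1{d_{v_0}}\prod_{\ell=0}^{2k-1}\frac1{d_{v_\ell}}
\]
and the sum is over the observed closed walks counted in $s_k^\circ$. The
variable $X$ does not involve the weights. We will show that
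$\e X\le(2k\Upsilon)^{2k}R/S$. The lemma then follows from Markov's
inequality and~\eqref{eq:basic}.

Consider a closed walk in the complete bipartite graph whose edges
contain a cycle. Its steps form a strongly connected directed graph on
its set $U$ of distinct levels. This graph has a directed cycle of length
at least $3$. If every edge is used in both directions, we simply orient
the given cycle. Otherwise, we take a step $v\to w$ whose reverse is not
used and follow it by a shortest directed path from $w$ to $v$.

Start with the steps of this directed cycle. Repeatedly add a step from a
level already reached to one not yet reached, until all of $U$ is
reached. Each $v\in U$ now has exactly one chosen incoming step, say from
$v'$, and the chosen steps use distinct cells. The probability that the
whole walk is observed is therefore at most
\[
\prod_{v\in U}\frac{\Upsilon d_{v'}d_v}S
\le\Upsilon^{2k}\prod_{\ell=0}^{2k-1}d_{v_\ell}\prod_{v\in U}\frac{d_v}S.
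\]
Here we used that the chosen steps occur at distinct times $\ell$, and
that every $d_v\ge1$. So this walk contributes at most
$\Upsilon^{2k}d_{v_0}^{-1}\prod_{v\in U}(d_v/S)$ to $\e X$.

There are at most $(2k)^{2k}$ patterns of equalities among
$v_0,\dots,v_{2k-1}$. Within a pattern, parity determines whether each
distinct level is a row or a column. Summing over $v_0$ gives a factor
$R/S$, and summing over each other level gives a factor of at most $1$.

\subsection{Proof of Lemma~\ref{lem:tail}}\label{pf:tail}

We work on the event of Lemma~\ref{lem:graph}. First let
$\bone^\tran z=0$. Because
$x^\tran(D-\ca)x\ge L^{-1}\sum_{ij}Z_{ij}(x_i-x_j)^2$,
\begin{equation}\label{eq:zgz}
z^\tran Gz\le\sup_x\Bigl(2z^\tran x-\frac1L\sum_{ij}Z_{ij}(x_i-x_j)^2\Bigr)
\le2L\sum_v\frac{z_v^2}{d_v}.
\end{equation}
For the last step, the objective does not change when a constant is added
to $x$, so we may center $x$ and use part (c) of that lemma.

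Put $y_i=(M^\tran)^re_i$. From~\eqref{eq:G} and $D^{-1}M^\tran=MD^{-1}$,
\[
\sum_{k\ge r}s_k=\sum_iy_i^\tran Gy_i\quad\text{and}\quad
s_r=\sum_iy_i^\tran D^{-1}y_i.
\]
The row sums of $M$ lie in $[1-2L^2/d,1]$, so $n_i=\bone^\tran y_i$ lies
in $[1-2rL^2/d,1]$. The vector $z_i=y_i-n_i\lambda/\Lambda$ sums to zero.
Since $G\lambda=\bone$, the cross term vanishes in
\[
y_i^\tran Gy_i=\frac{n_i^2}\Lambda+z_i^\tran Gz_i.
\]
Summed over $i$, the first terms are within $4rL^2P_A/d$ of $P_A$. For the
second terms, \eqref{eq:zgz} and~\eqref{eq:basic} give
\[
0\le z_i^\tran Gz_i\le4L\sum_v\frac{y_{iv}^2}{d_v}
+\frac{4L}{\Lambda^2}\sum_v\frac{\lambda_v^2}{d_v}
\le12\Upsilon L^2\,y_i^\tran D^{-1}y_i+\frac{4L^2}{d\Lambda}.
\]
Hence $|\sum_{k\ge r}s_k-P_A|\lesssim s_r+P_A/d$. Finally,
Lemmas~\ref{lem:tree} and~\ref{lem:cycle} give
\[
s_r\le s_r^{(r)}+s_r^\circ\lesssim Q_A/d^{r-1}+P_A/d.
\]

\subsection{Proof of Theorem~\ref{thm:fitted}}\label{pf:fitted}

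Below, $c$ is a constant of the kind in the theorem, and it may change
from line to line. Put $\xi_i=a_i$, $\xi_j=b_j$ and $\psi_v=e^{|\xi_v|}$.
The norms $\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_2$ are taken with
respect to the probability measure $\varpi(v)=d_v/(2S)$. At an observed
cell we say that the row \emph{loses} if $Y_{ij}=0$, and that the column
loses if $Y_{ij}=1$. The other level wins.

\paragraph{Likely events.}
We have $\max_v\varpi(v)\le1/d$ and $d\le R,C\le S$. By Chebyshev's
inequality and the Gaussian tail bound, with probability tending to $1$,
\[
\Vert\psi\Vert_2\le c,\qquad
\frac1R\sum_i|a_i|+\frac1C\sum_j|b_j|\le c,\qquad
\max_v|\xi_v|\le c\sqrt{\log S}.
\]
Condition on such a $\xi$, so that $\max_v\psi_v=S^{o(1)}$. The cells are
then independent. Since $\pi(t)\ge e^{-|t|}/2$, the probability that
$(i,j)$ is observed and a specified one of its levels loses is at least
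$d_id_j/(cS\psi_i\psi_j)$. Along with the conclusions of
Lemma~\ref{lem:graph}, the following hold with probability tending to $1$.
\begin{enumerate}
\item[(E1)] Every level $v$ has at least $d_v/(c\psi_v)$ losses and at
least that many wins.
\item[(E2)] Every level $v$ has $\sum_{w\sim v}\psi_w\le cd_v$.
\item[(E3)] For a fixed $\gamma\in(0,1/2)$, every set $U$ of levels with
$\gamma\le\varpi(U)\le1-\gamma$ has at least $\gamma^2S/c$ cells at which
a member of $U$ loses to a nonmember.
\end{enumerate}
For (E1), Jensen's inequality shows that the expected counts are at least
$d_v/(c\psi_v)\ge S^{\delta-o(1)}$. For (E2), the mean is at most $cd_v$
and the summands are at most $S^{o(1)}$. In both cases~\eqref{eq:bern}
and a union bound over $v$ apply.

For (E3), put $x=\sum_{i\in U}d_i/S$ and $y=\sum_{j\in U}d_j/S$, so that
$\varpi(U)=(x+y)/2$. Give cell $(i,j)$ the mass $d_id_j/S^2$. The cells
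with exactly one level in $U$ have mass
$x+y-2xy\ge2\varpi(U)(1-\varpi(U))\ge\gamma$. The mean of $\psi_i\psi_j$
under this measure is at most $c$. By the Cauchy--Schwarz inequality the
expected count is at least $\gamma^2S/c$. By~\eqref{eq:bern}, the count
falls below half its mean with probability at most $2e^{-\gamma^2S/c}$.
There are only $2^{R+C}=e^{o(S)}$ sets $U$.

None of these events refers to a point of $\Theta$. The rest of the proof
is deterministic, for large $S$.

\paragraph{The score equations.}
Fix a point of $\Theta$. Put $f_i=\hat a_i$, $f_j=-\hat b_j$ and
$\tau_v=\phi\lambda_v\le K^2$. Let $\hat\pi_{vw}$ be the fitted
probability that $v$ loses to $w$, so that
$\hat\pi_{vw}\le e^{K+f_w-f_v}$. If $v$ has $\ell_v$ observed losses,
then the score equations of~\eqref{eq:pql} read
\begin{equation}\label{eq:score}
\sum_{w\sim v}\hat\pi_{vw}=\ell_v+\tau_vf_v.
\end{equation}
Fitted and observed losses both total $N$, so $\sum_v\tau_vf_v=0$.

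Let $g_v=\max(e^{f_v},1/S)$ and $B=\diag(d_v)^{-1}\ca_0$. If
$f_v\ge-\log S$, then (E1) shows that the right side
of~\eqref{eq:score} is at least $d_v/(c\psi_v)$. The left side is at most
$e^Kd_v(Bg)_v/g_v$, and so $g_v\le c\psi_v(Bg)_v$. If $f_v<-\log S$, then
$g_v=1/S\le2(Bg)_v$ by Lemma~\ref{lem:graph}(a). Thus, entrywise,
\begin{equation}\label{eq:sub}
g\le\Psi Bg\quad\text{for}\quad\Psi=c\,\diag(\psi_v).
\end{equation}

\paragraph{Comparing $g$ with its mean.}
Let $\bar B=\e B$ and $H=\Psi(B-\bar B)$. By~\eqref{eq:design},
$|(\bar Bh)_v|\le2\Upsilon\Vert h\Vert_1$ for any vector $h$. By
Lemma~\ref{lem:graph}(b),
$\Vert Hh\Vert_2\le S^{-\delta/4}\Vert h\Vert_2$. Taking norms
in~\eqref{eq:sub} gives
$\Vert g\Vert_2\le c\Vert\psi\Vert_2\Vert g\Vert_1+S^{-\delta/4}\Vert g\Vert_2$,
and hence
\begin{equation}\label{eq:reverse}
\Vert g\Vert_2\le c\Vert g\Vert_1.
\end{equation}
Next take $r=\lceil2/\delta\rceil$. The matrix $\Psi B$ is nonnegative, so
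we can iterate~\eqref{eq:sub} to get
\[
g\le(\Psi B)^rg=H^rg+\sum_{k=0}^{r-1}(\Psi B)^k\Psi\bar BH^{r-1-k}g.
\]
Because $\varpi(v)\ge1/(2S)$, every entry of $H^rg$ is at most
$\sqrt{2S}\,S^{-r\delta/4}\Vert g\Vert_2\le\sqrt2\Vert g\Vert_2$.
We also have $|\Psi\bar BH^{r-1-k}g|\le c\Vert g\Vert_2\psi$ entrywise,
and $\Psi B\psi\le c\psi$ by (E2). With~\eqref{eq:reverse}, these give
$g\le c\Vert g\Vert_1\psi$.

Some $f_v$ is nonnegative, so $\Vert g\Vert_1\ge S^{-o(1)}>2/S$. Put
$t_+=\log(\Vert g\Vert_1/2)$, so that $g_v\ge e^{t_+}$ if and only if
$f_v\ge t_+$. The Paley--Zygmund inequality and~\eqref{eq:reverse} give
\[
\varpi\{g\ge e^{t_+}\}\ge\frac{\Vert g\Vert_1^2}{4\Vert g\Vert_2^2}\ge\gamma
\]
for a constant $\gamma\in(0,1/2)$. This is the $\gamma$ that we use in
(E3). The same argument applies to $-f$ with wins and losses exchanged.
We obtain numbers $t_+$ and $t_-$ such that
\begin{equation}\label{eq:sandwich}
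t_--|\xi_v|-c\le f_v\le t_++|\xi_v|+c\quad\text{for all }v,
\end{equation}
and such that $\{f\ge t_+\}$ and $\{f\le t_-\}$ both have measure at
least $\gamma$.

\paragraph{Locating $t_+$ and $t_-$.}
A cell at which $v$ loses to $w$ contributes at least $(f_v-f_w)_+-K$
to~\eqref{eq:pql}. The minimum of~\eqref{eq:pql} is at most its value at
zero, which is at most $N(K+\log2)$. Since $N\le2\Upsilon S$,
\[
cS\ge\sum_{v\text{ loses to }w}(f_v-f_w)_+
=\int_{-\infty}^\infty\#\{v\text{ loses to }w:f_w\le t<f_v\}\,\mathrm dt.
\]
For $t_-<t<t_+$, (E3) applies to $U=\{f>t\}$, and the integrand is at
least $\gamma^2S/c$. Therefore $t_+-t_-\le c$.

Finally, average~\eqref{eq:sandwich} with weights proportional to
$\tau_v$. The average of $f$ is zero. The average of $|\xi_v|$ is at most
$c$, because $\tau_v$ is constant within each factor. So $t_-\le c$ and
$t_+\ge-c$. Together with $t_+-t_-\le c$, this gives $t_+\le c$ and
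$t_-\ge-c$. Now~\eqref{eq:sandwich} proves the theorem.

\subsection{Proof of Corollary~\ref{cor:gho}}\label{pf:gho}

We work on the events of Appendix~\ref{pf:fitted}. The weights
satisfy~\eqref{eq:wbound}, and the variances lie between positive
constants. By the Cauchy--Schwarz inequality, (E2) and
Lemma~\ref{lem:graph}(a),
\[
cd_v\ge D_v\ge\frac{N_v^2}{c\psi_v\sum_{w\sim v}\psi_w}
\ge\frac{d_v}{c\psi_v}.
\]
Using (E2) again, along with $\sum_i\psi_i^2\le2R\Vert\psi\Vert_2^2$,
\[
Q_A\le c\,\frac{R^2C}{S^3}\sum_i\psi_i^2\sum_{j\sim i}\psi_j
\le c\,\frac{R^2C}{S^2}.
\]
In the other direction,
$\sum_jW_{ij}^2\ge(D_i-\lambda_i)^2/N_i\ge D_i^2R/(cS)$ and
$D_j\le cS/C$. Hence $Q_A\ge R^2C/(cS^2)$. Also $P_A\asymp\min(1,R/C)$, so
(a) follows from Theorem~\ref{thm:main}.

If $2\rho+\kappa<2$, then $Q_A\to0$ while $P_A$ is bounded. Part (b)
follows from Theorem~\ref{thm:main} and the identity
$P_A/\ssa+P_B/\ssb=1$.

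We have $t_A^{(0)}\lesssim R/d$ and $\err_A=o(R)$, so
$R\ssa-t_A\asymp R$. By (a),
\[
\Delta(t_A^{(0)})\asymp\frac1{\max(R,C)}+\frac{RC}{S^2}.
\]
The first term is always $o(R^{-1/2})$. The second is $o(R^{-1/2})$ exactly
when $3\rho+2\kappa<4$, which proves (c). Part (d) follows from
Theorem~\ref{thm:corrected}, because $d=S/\max(R,C)$ gives
$P_A/d\asymp R/S$.

\end{document}
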